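# Phantom Label Noise: Attainable Task Information in Probit Models with Many Small Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuisance-adjusted Fisher information removes the nuisance directions that a model declares. When each of many small environments has its own nuisance value, it is unclear whether any learner can collect the information that is left. We study this question for probit classification with bounded i.i.d. covariates, an index whose density is bounded below on an interval, and bounded intercepts that may depend arbitrarily on the covariates. Let $n$ observations be divided into environments of size $T=(\log n)^{\alpha+o(1)}$. For $\alpha>1/3$, the usual Schur complement is attainable. For $0<\alpha<1/3$, the intercepts can imitate false-positive and false-negative label noise, although the model contains neither. The attainable information is then exactly the Schur complement that also adjusts for both kinds of noise. Assuming this smaller matrix is nonsingular, we obtain exact local minimax constants for estimation and excess classification risk in both regimes. In particular, root-$n$ inference is possible for every $\alpha>0$.

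## 1 Introduction

A population can contain many environments, each observed briefly and each shifted by its own nuisance. Mansouri [1] measures the task information in an environment by projecting the task score away from the declared nuisance scores, and uses the result in classification lower bounds and audits. We ask how much of this information can be learned when the task is shared and the environments are small.

This is an instance of the incidental parameter problem [2]. For the logistic link, conditioning eliminates an unknown intercept [3]. The probit link has no corresponding sufficient statistic, and with two observations per environment its semiparametric information is zero [4]. With $N$ environments of size $T$, bias correction gives valid inference when $T$ grows as a power of $N$ [5, 6]. Recent work, focused on average effects, makes the bias exponentially small in $T$ [7]. Such a bound falls below the sampling error once $T$ is of order $\log N$.

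With a continuously distributed index, much smaller environments suffice. Below $T\approx(\log n)^{1/3}$, however, the relevant information changes. Mixing over slightly different intercepts reproduces the first-order effect of randomly flipping labels. We call this *phantom label noise*: a learner must pay for it even when every label is known to be recorded correctly.

Under the assumptions of Section 2, the paper makes three contributions.

- **An exact information law.** We determine the local minimax risk when $T=(\log n)^{\alpha+o(1)}$, for every positive $\alpha\ne1/3$ (Theorem 1 and Corollary 1).
- **An undeclared nuisance.** Both label-noise scores are approximated by signed mixtures of intercepts with total weight $\exp O(T^3\log^3T)$. This holds for every bounded design (Theorem 2).
- **Superexponential bias removal.** A score adjusted for the intercept can be corrected to have bias $\exp(-T^A)$ for every $A<3$. A score also adjusted for label noise allows every $A$. Neither correction changes the first-order variance (Theorem 3).

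## 2 Declared and Enlarged Nuisance Geometry

### 2.1 The Model

There are $N$ environments with $T$ observations each, and $n=NT$. Environment $e$ has covariates $x_{et}=(\ell_{et},z_{et})\in\mathbb R\times\mathbb R^d$ and an unobserved intercept $\mu_e$. Given these, the labels are independent and

$$
\Pr(Y_{et}=1)=\Phi(\ell_{et}+\theta^\top z_{et}+\mu_e). \tag{1}
$$

Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. The offset $\ell$ may be a fitted score or zero. We call $a=\ell+\theta^\top z$ the *index*.

**(A1)** The environments are i.i.d. Within each, the covariates are i.i.d. from a fixed law $Q$ with $|\ell|,|z|\le B$. The intercept lies in $[-B,B]$, and its conditional law given $(x_{e1},\dots,x_{eT})$ is unrestricted. The parameter $\theta$ lies in a compact convex set $\Theta$.

**(A2)** There are $\eta,c_0>0$ such that, for each $\theta\in\Theta$, the law of the index dominates $c_0$ times Lebesgue measure on some interval of length $4\eta$.

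The set $\Theta$ and these constants are known.

### 2.2 Two Schur Complements

Write $p=\Phi(a+\mu)$ and $\dot p=z\,\varphi(a+\mu)$. Let $b$ be a vector of nuisance derivatives of the success probability, and let $J$ be the second-moment matrix of $(\dot p,b)/\sqrt{p(1-p)}$ under $Q$. The efficient score and its information [8] are

$$
\frac{\dot p-\Gamma b}{p(1-p)}(Y-p),\qquad
J_{\theta\theta}-\Gamma J_{b\theta},\qquad\text{where }\Gamma=J_{\theta b}J_{bb}^{-1}. \tag{2}
$$

The **declared information** $F(\theta,\mu)$ uses only the intercept, so $b=\varphi(a+\mu)$.

Flipping zeros with probability $\epsilon_+$ and ones with probability $\epsilon_-$ would change $p$ to $p+\epsilon_+(1-p)-\epsilon_-p$. The **enlarged-nuisance information** $F^\flat(\theta,\mu)$ therefore uses

$$
b=\big(\varphi(a+\mu),\ 1-p,\ -p\big).
$$

These three functions are linearly independent on every interval, so (A2) makes $J_{bb}$ uniformly invertible. Always $F^\flat\preceq F$. Our last assumption is the following.

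**(A3)** $F^\flat(\theta,\mu)$ is positive definite on $\Theta\times[-B,B]$.

Section 3.3 verifies (A2) and (A3) for ordinary probit regression.

## 3 Attainable Information and Classification Risk

### 3.1 The Cube-Root Threshold

Fix an interior point $\theta_0$ of $\Theta$ and a probability law $\Pi$ with compact support in $(-B,B)$. Let $\mathcal N_n$ contain the models satisfying (A1) for which $|\theta-\theta_0|\le1/T$ and the marginal law of $\mu_e$ is within Wasserstein-1 distance $1/T$ of $\Pi$.

**Theorem 1 (Attainable information).** Assume (A1)–(A3) and $\log T/\log\log n\to\alpha\in(0,\infty)\setminus\{1/3\}$. Put

$$
\mathcal I=\begin{cases}\int F^\flat(\theta_0,\mu)\,\Pi(d\mu),&\alpha<1/3,\\[2pt] \int F(\theta_0,\mu)\,\Pi(d\mu),&\alpha>1/3.\end{cases}
$$

(a) There are estimators $\widehat\theta$ and $\widehat{\mathcal I}$, not depending on $(\theta_0,\Pi)$, such that along every sequence of models in $\mathcal N_n$,

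$$
\sqrt n(\widehat\theta-\theta)\Rightarrow\mathcal N(0,\mathcal I^{-1}).
$$

The second moments also converge, and $\widehat{\mathcal I}\to\mathcal I$ in probability.

(b) For every matrix $W\succeq0$,

$$
n\,\inf_{\widehat\theta}\ \sup_{\mathcal N_n}\ \mathbb E\big[(\widehat\theta-\theta)^\top W(\widehat\theta-\theta)\big]\longrightarrow\operatorname{tr}(W\mathcal I^{-1}).
$$

### 3.2 Excess Classification Risk

Consider a target population that follows (1) with intercept zero and covariate law $Q^\star$. Let $\mathcal E_\theta(g)$ be the misclassification probability of a classifier $g$ in this population, minus the Bayes risk.

**Corollary 1 (Classification cost).** Keep the assumptions of Theorem 1. Under $Q^\star$, let $z$ be bounded, and let $\ell$ have a bounded conditional density $f^\star(\ell\mid z)$ that is continuous in $\ell$. Then

$$
n\,\inf_{\widehat g}\ \sup_{\mathcal N_n}\ \mathbb E\,\mathcal E_\theta(\widehat g)\longrightarrow\operatorname{tr}(W^\star\mathcal I^{-1}),\qquad
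W^\star=\varphi(0)\,\mathbb E_{Q^\star}\big[f^\star(-\theta_0^\top z\mid z)\,zz^\top\big].
$$

The infimum ranges over all learning rules.

### 3.3 A Worked Family

Take $\ell=0$, $z\sim\operatorname{Unif}[-h,h]$ and $\theta=1$. As $h\downarrow0$, uniformly over $|\mu|\le B$,

$$
F\asymp h^2,\qquad F^\flat\asymp h^6. \tag{3}
$$

To see this, consider the functions $1$, $\Phi(z+\mu)$, $\varphi(z+\mu)$ and $z\varphi(z+\mu)$. The derivatives of the last three are $\varphi(z+\mu)$ times polynomials of degrees $0,1,2$. Hence the Wronskians of the first three functions and of all four are nonzero. The enlarged nuisance span thus has a basis of the form $z^i+O(z^3)$, $i=0,1,2$. The task derivative differs from an element of this span by $cz^3+O(z^4)$, with $c\ne0$. Rescaling to $[-1,1]$ gives $F^\flat\asymp h^6$. Adjusting only for $\varphi$ leaves a residual of order $h$, which gives $F\asymp h^2$.

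Crossing the threshold therefore changes the limiting estimation risk by a factor of order $h^{-4}$, which can be arbitrarily large.

More generally, suppose that $\ell=0$, that $0\notin\Theta$, and that $z$ has a density bounded below on a ball. Then (A2) holds. If $v^\top F^\flat v=0$, then $v^\top z$ is a function of $\theta^\top z$ on that ball, so $v$ is parallel to $\theta$. The linear independence above forces $v=0$, which proves (A3).

### 3.4 Intercepts Imitate Label Noise

Fix the indices $a_1,\dots,a_T$ of one environment. Let $P_\mu$ be the law of its label vector at intercept $\mu$, with expectation $\mathbb E_\mu$, and put $p_t=\Phi(a_t+\mu_0)$. The label-noise scores at $\mu_0$ are

$$
s_+(y)=\sum_t\frac{y_t-p_t}{p_t},\qquad s_-(y)=-\sum_t\frac{y_t-p_t}{1-p_t}.
$$

**Theorem 2 (Phantom label noise).** Let $|a_t|,|\mu_0|\le B_1$, and let $T$ be sufficiently large in terms of $B_1$. There are points $\mu_0<\mu_1<\dots<\mu_K=\mu_0+T^{-3}$ and real weights $d_i^\pm$ with $\sum_id_i^\pm=0$ such that

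$$
K+\sum_i|d_i^\pm|\le e^{CT^3\log^3T},\qquad
\max_{y\in\{0,1\}^T}\left|\sum_{i=0}^Kd_i^\pm\frac{P_{\mu_i}(y)}{P_{\mu_0}(y)}-s_\pm(y)\right|\le e^{-T}.
$$

The constant $C$ depends only on $B_1$.

For $\alpha<1/3$ the weights have size $n^{o(1)}$. After multiplication by $n^{-1/2}$, they are valid perturbations of a probability distribution on the intercepts. This produces the lower bound.

The cube has a simple origin. Expanded in the probabilities $1-\Phi(a_t+\mu)$, the mean of any statistic has $T+1$ homogeneous parts. Part $l$ is $e^{-l\mu^2/2}$ times a function that grows at exponential rate $O(T)$ in the right half-plane. The parts can be separated at complex intercepts of modulus slightly above $T$. Continuing the likelihood that far costs about $\exp(T|\mu|^2)$, which is $\exp(T^{3+o(1)})$.

## 4 Removing the Bias

### 4.1 Corrected Scores

We divide an environment into a pilot block and an auxiliary block $\mathcal A$, each of size $\lceil T/\log T\rceil$, and a main block $\mathcal M$ containing the rest.

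**Theorem 3 (Bias removal).** Assume (A1) and (A2), and fix $A\ge1$ and $C_0<\infty$. For each $\theta\in\Theta$ there is an event, determined by the auxiliary indices and with probability tending to one uniformly in $\theta$, on which the following holds.

Let $|\mu_0|\le B$, $p_t=\Phi(a_t+\mu_0)$ and

$$
M=\frac1{|\mathcal M|}\sum_{t\in\mathcal M}c_t(Y_t-p_t),\qquad |c_t|\le C_0,\qquad\sum_{t\in\mathcal M}c_t\varphi(a_t+\mu_0)=0.
$$

Suppose that either **(i)** $\sum_tc_t=\sum_tc_tp_t=0$, or **(ii)** $A<3$. Then there is a statistic $R$ of the labels in $\mathcal M\cup\mathcal A$ such that

$$
\sup_{|\mu|\le B}|\mathbb E_\mu(M+R)|\le e^{-T^A},\qquad |R|\le e^{T^{1-\delta}}. \tag{4}
$$

Moreover, let $T^{-0.45}\le\varepsilon\le c$. Whenever the labels are independent with $\max_t|\Pr(Y_t=1)-p_t|\le\varepsilon$,

$$
\|R\|_{L^2}\le C\varepsilon^2. \tag{5}
$$

The constants $\delta,c,C>0$ depend only on $A$, $C_0$ and the assumptions.

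The construction starts from the identity

$$
\Phi(a+\mu)-\Phi(a'+\mu)=e^{-\mu^2/2}\int_{a'}^a\varphi(s)e^{-\mu s}\,ds. \tag{6}
$$

The mean of a product of $j$ independent label differences is therefore $e^{-j\mu^2/2}$ times a Laplace transform. Sums of $j$ continuously distributed indices are spaced far more finely than the indices themselves. For a large constant $j$, this lets us prescribe $T^A$ moments of the underlying measure at bounded cost.

### 4.2 The Estimator

Choose $A>\max\{1,1/\alpha\}$, with $A<3$ if $\alpha>1/3$. Use the enlarged nuisance vector when $\alpha<1/3$ and the declared one otherwise.

**Algorithm 1 (Sequential corrected-score estimator).**

1. **Initialize.** In each of the first $\lceil N/\log N\rceil$ environments, maximize the likelihood of $(\theta,\mu_e)$ over a ball containing $\Theta\times[-B,B]$ in its interior. Let $\bar\theta_0$ be the average task estimate. Let $\widehat{\mathcal I}$ be the average empirical Schur complement, evaluated at the estimates projected onto $\Theta\times[-B,B]$. Put $\mathcal B=\{\theta'\in\Theta:|\theta'-\bar\theta_0|\le T^{-3/4}\}$.
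2. **Localize.** In the $i$th remaining environment, compute the indices at $\theta_i'$, the projection of $\bar\theta_{i-1}$ onto $\mathcal B$. Choose $\mu_0\in[-B,B]$ to minimize $|\sum_t\{Y_t-\Phi(a_t+\mu_0)\}|$, where the sum is over the pilot block.
3. **Correct.** Let $M$ be the average score (2) on $\mathcal M$ at $(\theta'_i,\mu_0)$, with $\Gamma$ computed from the empirical moments on $\mathcal M$. Apply Theorem 3 to each coordinate and set $\psi_i=M+R$.
4. **Update.** Set $\bar\theta_i=i^{-1}\sum_{l\le i}(\theta_l'+\widehat{\mathcal I}^{-1}\psi_l)$. After the last environment, project onto $\Theta$.

In step 3 we set $\psi_i=0$ if the event of Theorem 3 fails. We do the same if, for some $\mu_0\in[-B,B]$, the empirical $J_{bb}$ has an eigenvalue below half of its uniform population lower bound. Both checks involve only covariates. If $\mathcal B$ is empty or $\widehat{\mathcal I}$ is singular, the output is a fixed point of $\Theta$.

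## 5 Related Work

**Efficient information and classification.** Score projection is classical [8]. Mansouri [1] relates projected information to classification difficulty within an environment and audits it across populations under a declared nuisance model. Here the task is shared, so information adds across environments. Theorem 1 shows that a correctly declared nuisance model can still overstate the attainable information. The label-noise model behind $F^\flat$ is that of Hausman, Abrevaya and Scott-Morton [9], where misclassification is part of the data-generating process.

**Incidental parameters.** Bonhomme [10] constructs moment conditions that are exactly free of fixed effects, when such conditions exist. Dhaene and Weidner [11] develop approximate versions, with probit as their running example. The corrected scores of Theorem 3 are approximate moment conditions in this sense. Hahn and Newey [5] remove the leading bias. Bonhomme, Jochmans and Weidner [6] combine orthogonality of any fixed order $q$ with sample splitting, allowing $N=o(T^q)$. Beyhum, Dhaene, Pakel and Weidner [7] prove exponential bias decay for average effects. These methods cover broader classes of models than (1). For (1), we obtain superexponential decay and matching lower bounds.

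**Approximation methods.** The duality between nearly unbiased estimators and moment-matching priors is familiar from functional estimation [12, 13]. Our argument for $A<3$ uses Hermite's classical approximation of exponentials. Coman and Poletsky [14] study the related question of how small a polynomial can be on an exponential curve. The Gaussian-damped sinc kernel in Appendix A.1 comes from sampling theory [15].

## 6 Limitations

**Asymptotic range.** Theorem 1 does not cover $\alpha=1/3$ or $\alpha=0$. One constant in the construction comes from a compactness argument. We make no claim about running time or about performance at practical sample sizes.

**Model scope.** The proofs use the probit link and a bounded scalar intercept. The upper bounds need (A2), so they exclude purely discrete designs. The lower bound for $\alpha<1/3$ uses intercept distributions that depend on the covariates. It does not apply when intercepts are known to be independent of covariates.

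## 7 Conclusion

Under (A1)–(A3), environments whose size is any positive power of $\log n$ support root-$n$ inference in the fixed-effects probit model. Above the power $1/3$, the declared nuisance projection gives the exact risk. Below it, the projection must also remove two label-noise directions. An information audit of many small environments should therefore take their number and size into account.

## Appendix A. Proofs of the Structural Results

Throughout, $T$ is sufficiently large. Constants $c,C>0$ may change between occurrences and do not depend on $T$ or on the realized design. The imaginary unit is $\mathrm i$.

### A.1 Proof of Theorem 2

For a large constant $C_1$, set

$$
\rho=T\log T,\quad K=\lceil C_1T\rho^2\rceil,\quad\mu_i=\mu_0+\frac{i}{KT^3},\quad\Lambda=(K+1)e^{\rho^2}(4\rho KT^3)^K.
$$

Then $\log\Lambda=O(T^3\log^3T)$. We show that every real function $\psi$ on $\{0,1\}^T$ satisfies

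$$
|\mathbb E_{\mu_0}[\psi s_\pm]|\le e^{-c\rho}\max\Big\{\|\psi\|_\infty,\ \Lambda\max_i|\mathbb E_{\mu_i}\psi|\Big\}. \tag{7}
$$

By homogeneity, assume that the maximum equals one. Put $f(\mu)=\mathbb E_\mu\psi$.

**Continuation to a large disc.** The function $f$ is entire, with $|f(\mu)|\le e^{CT(1+|\mu|^2)}$. Interpolate it at the points $\mu_i$. For $|\mu|\le3\rho$, each Lagrange polynomial has modulus at most $(4\rho KT^3)^K$. Hermite's remainder formula on the circle of radius $10\rho$ bounds the interpolation error by $C2^{-K}e^{CT\rho^2}$. For large $C_1$ this gives

$$
|f(\mu)|\le2e^{-\rho^2}\qquad(|\mu|\le3\rho). \tag{8}
$$

**Separation of the homogeneous parts.** Expand $\psi$ in products of the variables $1-y_t$. The coefficients have total absolute value at most $3^T$. Since $1-\Phi(a+\mu)=e^{-\mu^2/2}\int_a^\infty\varphi(s)e^{-\mu s}ds$, grouping by degree gives entire functions $H_l$ with

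$$
f(\mu)=\sum_{l=0}^Te^{-l\mu^2/2}H_l(\mu),\qquad |H_l(\mu)|\le C^Te^{B_1T\operatorname{Re}\mu}\quad\text{on }\mathbb H=\{\operatorname{Re}\mu>-B_1-1\}. \tag{9}
$$

Put $\mu(u)=e^{\mathrm i\pi/4}\sqrt{2u}$, so that $\mu(u)^2/2=\mathrm iu$. Fix $u_0\in[\rho^2/2,2\rho^2]$ and let $h=\rho^2/8$. On the square $|\operatorname{Re}u|,|\operatorname{Im}u|\le h$, the point $\mu(u_0+u)$ lies in the first quadrant and has modulus at most $3\rho$. Thus $G_l(u)=H_l(\mu(u_0+u))$ is analytic there and bounded by $e^{CT\rho}$.

For real $\omega$ with $|\omega|\ge1/2$,

$$
\operatorname{p.v.}\int_{-h}^he^{\mathrm i\omega u-u^2/(4h)}G_l(u)\frac{du}u=\pi\mathrm i\operatorname{sgn}(\omega)G_l(0)+O(e^{CT\rho-h/4}).
$$

Indeed, close the contour along the upper half of the square if $\omega>0$ and along the lower half otherwise. The exponential factor has modulus at most $e^{-h/4}$ on the three added sides. Applying this with $\omega=l-l'\pm1/2$ to part $l'$ of (9) yields

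$$
\int_{-h}^hf(\mu(u_0+u))\,e^{\mathrm il(u_0+u)}\,\frac{\sin(u/2)}{\pi u}\,e^{-u^2/(4h)}du=G_l(0)+O(Te^{CT\rho-h/4}).
$$

By (8) and $T=o(\rho)$, we obtain $|H_l|\le e^{-\rho^2/40}$ on the segment $\Sigma=\{re^{\mathrm i\pi/4}:\rho\le r\le2\rho\}$.

**Return to $\mu_0$.** Let $v(\mu)$ be the average, over $\xi\in\Sigma$, of the Green function of $\mathbb H$,

$$
\frac12\log\left(1+\frac{4(\operatorname{Re}\mu+B_1+1)(\operatorname{Re}\xi+B_1+1)}{|\mu-\xi|^2}\right).
$$

The function $v$ is continuous, is harmonic off $\Sigma$, and vanishes on $\partial\mathbb H$ and at infinity. Rescaling by $\rho$ shows that $v\le C$, and the formula gives $v(\mu_0)\ge c/\rho$.

By (9), $\log|H_l(\mu)|-B_1T\operatorname{Re}\mu-CT$ is subharmonic and nonpositive on $\mathbb H$. It is at most $-\rho^2/40$ on $\Sigma$. The maximum principle bounds it by $-c\rho^2v$. Hence $|H_l(\mu_0)|\le e^{CT-c\rho}$.

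Adding false positives multiplies every failure probability by $1-\epsilon_+$. Differentiating (9) in $\epsilon_+$ gives

$$
\mathbb E_{\mu_0}[\psi s_+]=-\sum_ll\,e^{-l\mu_0^2/2}H_l(\mu_0).
$$

This proves (7) for $s_+$. The substitution $(a,\mu,y)\mapsto(-a,-\mu,1-y)$ gives the same argument for $s_-$.

**Duality.** By (7) and the Hahn–Banach theorem,

$$
P_{\mu_0}s_\pm=\sum_id_i^\pm P_{\mu_i}+r_\pm,\qquad\|r_\pm\|_1+\Lambda^{-1}\sum_i|d_i^\pm|\le e^{-c\rho}.
$$

Summing over $y$ gives $|\sum_id_i^\pm|\le e^{-c\rho}$. Subtract this sum from $d_0^\pm$, and divide the identity by $P_{\mu_0}(y)\ge e^{-CT}$. ∎

### A.2 Estimating Laplace Transforms

Fix $\delta\in(0,0.1]$ and put $k=\lceil T^A\rceil$. Let $\lambda$ be the uniform law on $[-\eta,\eta]$, and let $\mathcal F$ denote the Fourier transform. A *regular group* is a set of $m$ observations, $T^\delta\le m\le T$, whose indices lie in $[-\eta,\eta]$ and have an empirical law $\lambda'$ satisfying

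$$
|\mathcal F\lambda'(\omega)-\mathcal F\lambda(\omega)|\le m^{-1/3}\qquad(|\omega|\le2k^8). \tag{10}
$$

Fix $r\ge1$, $I=[-r,r]$ and an integer $j>\max\{1+24A/\delta,\ 2r/\eta\}$. Take $j$ disjoint regular groups of size $m$, with empirical laws $\lambda_1,\dots,\lambda_j$. A *box* consists of an ordered pair of observations $(t_i,t_i')$ from each group. Denote their indices by $(a_i,a'_i)$. Write $\langle\cdot\rangle$ for the average over all $m^{2j}$ boxes, and define

$$
\mathsf BP=\int_{a_1'}^{a_1}\!\!\cdots\!\int_{a_j'}^{a_j}P(s_1+\dots+s_j)\prod_i\varphi(s_i)\,ds.
$$

**Lemma 1.** Let $G$ be a polynomial of degree at most $k+j$ that is orthogonal in $L^2(I)$ to all polynomials of degree below $j$. Then $\|G\|_{L^2(I)}^2\le C\langle(\mathsf BG^{(j)})^2\rangle$.

*Proof.* **Equidistribution of sums.** Choose $l\in\{j-1,j\}$ of the groups and fixed weights $\chi_i\in C_c^\infty(\mathbb R)$. Let $\nu$ be the convolution of the corresponding measures $\chi_i\lambda_i$, and let $\nu_0$ be the convolution of the measures $\chi_i\lambda$. For integrable $g$ with pointwise total variation $\operatorname{TV}(g)$, we claim that

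$$
\Big|\int g\,d\nu-\int g\,d\nu_0\Big|\le o(1)\|g\|_1+Ck^{-4}\operatorname{TV}(g). \tag{11}
$$

By linearity we may assume $\chi_i\ge0$. Convolving (10) with $\mathcal F\chi_i$ gives $|\mathcal F(\chi_i\lambda_i)-\mathcal F(\chi_i\lambda)|\le Cm^{-1/3}$ for $|\omega|\le k^8$. Also $|\mathcal F(\chi_i\lambda)|\le C/(1+|\omega|)$. Therefore

$$
\int_{|\omega|\le k^8}|\mathcal F\nu-\mathcal F\nu_0|\le Cm^{-1/3}+Ck^8m^{-l/3}=o(1).
$$

Smooth $\nu$ with the Fejér kernel of bandwidth $k^8$. The resulting density is uniformly within $o(1)$ of the continuous density of $\nu_0$, so it is bounded. The kernel has mass $O(k^{-4})$ outside $[-k^{-4},k^{-4}]$. Smoothing therefore changes the mass of any half-line by $O(k^{-4})$. Integration by parts gives (11).

**A contradicting sequence.** Suppose the lemma fails. Then, along a sequence $T\to\infty$, there are groups and polynomials with $\|G\|_{L^2(I)}=1$ and $\langle(\mathsf BG^{(j)})^2\rangle\to0$. Put $\widetilde G=G\mathbf1_I$. The Legendre expansion gives $\|\widetilde G\|_\infty\le Ck$. Counting intervals of monotonicity gives $\operatorname{TV}(\widetilde G)\le Ck^2$ and $\operatorname{TV}(\widetilde G^2)\le Ck^3$. Pass to a subsequence on which $\widetilde G$ converges weakly in $L^2$ to some $G_\infty$.

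A vertex of a box is a vector $v$ with $v_i\in\{a_i,a_i'\}$. If all vertex sums lie in $I$, integration by parts in each variable gives

$$
\mathsf BG^{(j)}=\sum_v\pm\Big(\prod_i\varphi(v_i)\Big)\widetilde G\Big(\sum_iv_i\Big)+\int\widetilde G\,b_{\rm box}. \tag{12}
$$

The vertex $(a_1,\dots,a_j)$ has a plus sign. The function $b_{\rm box}$ is the absolutely continuous part of the convolution of the measures

$$
\varphi(a_i)\delta_{a_i}-\varphi(a_i')\delta_{a_i'}-\varphi'\mathbf 1_{[a_i',a_i]},
$$

where intervals are oriented. As an element of $L^2$ it depends continuously on the endpoints. These functions therefore lie in a fixed compact subset of $L^2$.

**The weak limit is zero.** Fix $s$ in the interior of $I$ and a small interval $J_s$ around $s/j$ with $jJ_s\subset I$. Take $\sigma,\chi\in C_c^\infty(J_s)$ with $\int\chi=1$, and put $\chi_0=-(\sigma/\varphi)'$. By Cauchy–Schwarz,

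$$
\Big\langle \mathsf BG^{(j)}\prod_i\chi_0(a_i)\chi(a_i')\Big\rangle\to0.
$$

Replacing every $\lambda_i$ by $\lambda$ changes this average by $o(1)$. For the vertex terms in (12) this follows from (11). For the last term it follows from $\lambda_i\Rightarrow\lambda$ and the continuity of $b_{\rm box}$.

After the replacement, the average equals $(2\eta)^{-2j}\int G^{(j)}\sigma^{*j}$. Thus the distribution $G_\infty^{(j)}$ annihilates $\sigma^{*j}$. Taking $\sigma$ to be translates of mollifiers shows that $G_\infty^{(j)}=0$ near $s$. So $G_\infty$ is a polynomial of degree below $j$ on $I$, and orthogonality gives $G_\infty=0$. By compactness, the last term of (12) now tends to zero uniformly over boxes.

**The norm tends to zero.** Choose a smooth $\chi\ge0$ that is positive exactly on $(-r/(4j),2r/j)$. Choose a nonzero smooth $\bar\chi\ge0$ supported in $(-r/j,-r/(2j))$. Put $G_+=G\mathbf1_{[0,r]}$. By Cauchy–Schwarz and (11),

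$$
\Big\langle\mathsf BG^{(j)}\cdot G_+\Big(\sum_ia_i\Big)\prod_i\chi(a_i)\bar\chi(a_i')\Big\rangle\to0. \tag{13}
$$

Every box that contributes has all its vertex sums in $I$, so (12) applies. By (11), the vertex $(a_1,\dots,a_j)$ contributes at least $c\int_0^rG^2-o(1)$ to (13).

Any other vertex uses some $a_i'$. Averaging over that variable first replaces $\widetilde G$ by

$$
g(s)=\int\widetilde G(s+a')\,\bar\chi(a')\varphi(a')\,\lambda_i(da'),
$$

evaluated at the sum of the other $j-1$ vertex coordinates. Since $\operatorname{TV}(g^2)\le Ck^3$, Cauchy–Schwarz and (11) bound this contribution by $C\|g\|_2+o(1)$.

To bound $\|g\|_2^2$, use Plancherel's identity and fix $\omega_0>0$.

- Frequencies $|\omega|\le\omega_0$ contribute $o(1)$, by weak convergence of $\widetilde G$ to zero.
- Frequencies $\omega_0<|\omega|\le k^8$ contribute at most $C(\omega_0^{-1}+m^{-1/3})^2$.
- Higher frequencies contribute $O(k^{-4})$, because $|\mathcal F\widetilde G(\omega)|\le Ck^2/|\omega|$.

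Hence $\|g\|_2\to0$, and (13) gives $\int_0^rG^2\to0$. The reflected argument gives $\int_{-r}^0G^2\to0$. This contradicts $\|G\|_{L^2(I)}=1$. ∎

Write $\mathcal L\sigma(\mu)=\int\sigma(s)e^{-\mu s}ds$. For smooth $\sigma$ supported in $I$, we call $e^{-j\mu^2/2}\mathcal L\sigma(\mu)$ an *atom of level $j$*, and we call $\|\sigma^{(j)}\|_2$ its *cost*.

**Lemma 2.** For an atom of level $j$ and cost $\kappa$, there is a statistic $S$ of the labels in any $j$ disjoint regular groups of size $m$ with the following properties.

1. $|S|\le C\kappa$, and $\mathbb E_\mu S$ is within $\kappa C^k/k!$ of the atom, uniformly for $\mu$ in a fixed bounded interval.
2. For any independent labels, $\operatorname{Var}S\le C\kappa^2/m$. The mean of $S$ is $C\kappa$-Lipschitz in the success probabilities for the maximum norm.

*Proof.* Write a polynomial $P$ of degree at most $k$ as $G^{(j)}$, with $G$ as in Lemma 1. Then

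$$
\Big|\int\sigma P\Big|=\Big|\int\sigma^{(j)}G\Big|\le C\kappa\,\langle(\mathsf BP)^2\rangle^{1/2}.
$$

The Riesz representation theorem gives weights $h$ on boxes with $\langle h^2\rangle\le C\kappa^2$ and $\langle h\,\mathsf BP\rangle=\int\sigma P$ for all such $P$. Set

$$
S=\Big\langle h\prod_i(Y_{t_i}-Y_{t_i'})\Big\rangle.
$$

By (6), $\mathbb E_\mu S=e^{-j\mu^2/2}\langle h\,\mathsf Be^{-\mu\,\cdot}\rangle$. Replacing the exponential by its Taylor polynomial of degree $k$ proves the first claim.

Let $\Delta_t$ be the largest change in $S$ caused by changing $Y_t$. Counting the boxes that contain $t$ gives $\sum_t\Delta_t\le2j\langle|h|\rangle$. With Jensen's inequality it also gives $\sum_t\Delta_t^2\le4j\langle h^2\rangle/m$. The first bound gives the Lipschitz property. The second gives the variance bound by the Efron–Stein inequality. ∎

### A.3 Proof of Theorem 3(i)

**The design event.** Choose $\delta\in(0,0.1]$, with $\delta<(3-A)/7$ if $A<3$. By (A2), the index law has a uniform component of fixed positive mass on $a_*+[-\eta,\eta]$ for some $a_*\in\eta\mathbb Z$. Subtract $a_*$ from the indices and add it to the intercepts. All these quantities remain bounded. Choose $r$ so that the recentered indices lie in $[-r+1,r-1]$, and fix $j$ as in Appendix A.2.

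We require that, for some such center, the auxiliary block contain disjoint regular groups: $4j+1$ *large* groups of size $\lceil T^{0.9}\rceil$, and $\lceil T^{1-3\delta/2}\rceil$ *small* groups of size $\lceil T^\delta\rceil$.

These groups use $o(T/\log T)$ observations. With probability tending to one, the uniform component supplies that many. For $m$ independent uniform points, Hoeffding's inequality on a frequency grid of mesh $c/m$ shows that (10) fails with probability at most $Ck^8me^{-cm^{1/3}}$. A union bound shows that the design event has probability tending to one.

**Two basic atoms.** Choose $\gamma>1$ with $2\gamma(1-\delta)<2-\delta$. There is a smooth probability density $\zeta$ supported in $[-1/8,1/8]$ with

$$
\|\zeta^{(l)}\|_\infty\le C^{l+1}(l+1)^{\gamma l}\qquad(l\ge0); \tag{14}
$$

see [16, Theorem 1.3.5]. Define

$$
U(\mu)=\kappa_0e^{-j\mu^2/2}\,\mathcal L\zeta(\mu)^2,\qquad V(\mu)=(\mu-\mu_0)U(\mu),
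$$

where $\kappa_0=O(1)$ is chosen so that $U(\mu_0)=1$. Multiplication by $\mu$ corresponds to differentiating $\sigma$, so both are atoms of bounded cost.

Hats denote the statistics of Lemma 2. Factors in a product always use disjoint groups and are therefore independent. Under the label laws in (5), groups of size $m$ give

$$
\|\widehat U-1\|_{L^2}+\|\widehat V\|_{L^2}\le C(\varepsilon+m^{-1/2}),\qquad\|M\|_{L^2}\le C\varepsilon. \tag{15}
$$

For large groups, $m^{-1/2}\le\varepsilon$. Put $\beta(\mu)=\mathbb E_\mu M$. The hypotheses give $\beta(\mu_0)=\beta'(\mu_0)=0$.

**The correction.** In case (i), $\beta(\mu)$ is the average of $c_t\{\Phi(a_t+\mu)-\Phi(\mu)\}$. By (6), $\beta=e^{-\mu^2/2}\mathcal L\sigma_0$ for a bounded $\sigma_0$ supported in $[-r+1,r-1]$. Since $\mathcal L\sigma_0(\mu_0)=0$, the function

$$
\sigma_1(s)=\int_{-\infty}^se^{\mu_0(s-u)}\sigma_0(u)\,du
$$

is bounded and supported in the same interval. It satisfies $(\mu-\mu_0)\mathcal L\sigma_1=\mathcal L\sigma_0$.

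Consequently $V_*=\beta U/(\mu-\mu_0)$ is an atom of level $j+1$ and bounded cost, with $V_*(\mu_0)=0$. Using the large groups, define $R$ by

$$
M+R=M\,\widehat U_1\widehat U_2-\widehat V\,\widehat V_*.
$$

The mean of this statistic is $\beta U^2-VV_*=0$, up to an error $C^k/k!\le e^{-k}$. The statistic is bounded by a constant. Finally, (15) and its analogue for $\widehat V_*$ give (5). ∎

### A.4 Proof of Theorem 3(ii)

Keep the design event, the atoms $U,V$ and the function $\beta$ from Appendix A.3. Put

$$
L=\lfloor T^{1-2\delta}\rfloor,\qquad D=\lfloor L^{2-\delta}\rfloor,\qquad w=j\mu^2/2.
$$

The choice of $\delta$ gives $LD\ge k$. Products of level-$j$ atoms contain only integer powers of $e^{-w}$. The next lemma reaches fractional powers.

**Lemma 3.** Fix an integer $C_2\ge1$ and put $L_1=4C_2L$. Let $q$ be an integer, and suppose $0\le q,\tau\le C_2L$ and $|s|\le C_2L$. There is a statistic of $2jL_1$ small groups, bounded by $C^L$, whose mean is

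$$
\mu^qe^{-\tau w-s\mu}\,U(\mu)^{L_1}
$$

up to an error $e^{-ck\log k}$, uniformly for bounded $\mu$.

*Proof.* **Interpolation in the exponent.** Let $\tau_0$ be the fractional part of $\tau$, and put $\Omega(\xi)=\prod_{i=-L+1}^L(\xi-i)$. Interpolate $\xi\mapsto e^{-\xi w}$ at the zeros of $\Omega$, each with multiplicity $D$. This gives

$$
e^{-\tau_0w}=\sum_{i=-L+1}^L\sum_{l<D}f_{il}\,w^le^{-iw}+O\big((C/D)^{2LD}\big), \tag{16}
$$

because the real remainder formula bounds the error by $|\Omega(\tau_0)|^Dw^{2LD}e^{Lw}/(2LD)!$. Hermite's contour formula gives

$$
f_{il}=\frac1{2\pi\mathrm i\,l!}\oint(i-\xi)^l\,\frac{1-\{\Omega(\tau_0)/\Omega(\xi)\}^D}{\xi-\tau_0}\,d\xi,
$$

where we integrate over the rectangle with sides $\operatorname{Re}\xi=i\pm1/2$ and $\operatorname{Im}\xi=\pm1$.

Pairing the nodes $-l$ and $l+1$ shows that

$$
|\Omega(\tau_0)|\le|\Omega(1/2)|=\prod_{l=0}^{L-1}(l+1/2)^2.
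$$

On the rectangle we have $|\Omega(\xi)|\ge|\Omega(1/2)|$. On its vertical sides, the ordered distances to the nodes are at least $\frac12,\frac12,\frac32,\frac32,\dots$. On its horizontal sides, the two nearest nodes are at distance at least one, and the $l$th subsequent pair of distances has product at least $l(l+1)$. This suffices because $\prod_{l\ge1}l(l+1)/(l+1/2)^2\ge3/4$.

The fraction in the integrand therefore has modulus at most

$$
D\,\frac{|\Omega(\xi)-\Omega(\tau_0)|}{|\xi-\tau_0|\,|\Omega(1/2)|}\le D\,\frac{(CL)^{2L}}{(cL)^{2L}}.
$$

Hence $|f_{il}|\le C^L2^l/l!$.

**Factoring into atoms.** After (16) is substituted, the term indexed by $(i,l)$ is

$$
f_{il}\,\kappa_0^{L_1}(j/2)^l\,\mu^{q+2l}e^{-s\mu}(\mathcal L\zeta)^{2L_1}e^{-bw},\qquad b=L_1+\lfloor\tau\rfloor+i\in[L_1/2,2L_1].
$$

Write its nonconstant part as a product of $b$ atoms. Each receives $e^{-w}$, the factor $e^{-s\mu/b}$, between one and four copies of $\mathcal L\zeta$, and at most $2+l/L$ powers of $\mu$. The corresponding functions $\sigma$ are supported in $[-1,1]$.

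By (14), an atom with $q'$ powers of $\mu$ has cost at most $C^{q'+1}(q'+1)^{\gamma q'}$. The product of the costs is thus at most

$$
C^{L+l}(3+l/L)^{\gamma(q+2l)}\le C^{L+l}(1+l/L)^{2\gamma l}.
$$

Replace each atom by its statistic from Lemma 2. The resulting term is bounded by

$$
C^{L+l}(1+l/L)^{2\gamma l}/l!.
$$

For $l\le L$ this is at most $C^L$. For $L<l<D$ the same bound holds, because

$$
(l/L)^{2\gamma}/l\le L^{2\gamma(1-\delta)-(2-\delta)}\to0.
$$

The sum of the $2LD$ terms is bounded by $C^L$. Its mean has error at most $C^L\{C^k/k!+(C/D)^{2LD}\}$. Since $L\le k\le LD$ and $\log D\asymp\log k$, this is at most $e^{-ck\log k}$. ∎

**Expanding the bias.** We have $V(\mu_0)=0$ and $V'(\mu_0)=1$. So $V$ is an analytic coordinate on a neighborhood of $\mu_0$ of fixed size. Expanding $\beta$ in this coordinate gives coefficients $|\beta_l|\le C^l$ and an entire function $g$ with

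$$
f(\mu):=\beta(\mu)-\sum_{l=2}^{L-1}\beta_lV(\mu)^l=(\mu-\mu_0)^Lg(\mu). \tag{17}
$$

Call a function *admissible* if it is a signed mixture, of total mass at most $C^L$, of functions $\mu^qe^{-\tau w-s\mu}$ with $0\le q,\tau\le CL$ and $|s|\le CL$.

The functions $V^l$, $l<L$, are admissible. So is $\beta'$, which is an average of terms $c_t\varphi(a_t+\mu)$. Each of the first $L$ differentiations raises $q$ by at most one and multiplies the mass by at most $CL$. Therefore $f^{(L)}/(L-1)!$ is admissible. For $u\in[0,1]$, the substitution $\mu\mapsto\mu_0+u(\mu-\mu_0)$ preserves admissibility after enlarging $C$. Taylor's formula,

$$
g(\mu)=\int_0^1(1-u)^{L-1}\frac{f^{(L)}(\mu_0+u(\mu-\mu_0))}{(L-1)!}\,du,
$$

now shows that $g$ is admissible. Choose $C_2$ accordingly and integrate Lemma 3 over the mixture. We obtain a statistic $Z$ with $|Z|\le C^L$ whose mean is $gU^{L_1}$, up to $e^{-ck\log k}$.

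**The correction.** Put $L_2=L_1+L$ and

$$
E(u)=1-\sum_{l<L_2}\binom{2L_2-1}{l}u^l(1-u)^{2L_2-1-l}.
$$

By the binomial theorem, $E(u)=u^{L_2}E_1(u)$. The polynomial $E_1$ has degree below $L_2$, and its coefficients have total absolute value at most $C^L$.

Form $\widehat E$ from the displayed formula by replacing each occurrence of $u$ in a product with a separate small-group statistic $\widehat U$. Form $\widehat E_1$ in the same way from the monomials of $E_1$. Every term of $\widehat E-1$ has at least $L_2$ factors of the form $1-\widehat U$. With $\varepsilon'=\varepsilon+T^{-\delta/2}$, (15) gives

$$
\|\widehat E-1\|_{L^2}\le(C\varepsilon')^{L_2},\qquad|\widehat E_1|\le C^L.
$$

Define $R$ by

$$
M+R=\widehat E\Big(M-\sum_{l=2}^{L-1}\beta_l\widehat V_1\cdots\widehat V_l\Big)-\widehat V_{L+1}\cdots\widehat V_{2L}\,\widehat E_1\,Z.
$$

Here $\widehat V_1$ and $\widehat V_2$ use large groups. Everything else uses $O(L)$ small groups, which the design event provides.

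By (17), the mean of $M+R$ is

$$
E(U)f-V^LE_1(U)\,gU^{L_1}=0,
$$

up to an error $C^Le^{-ck\log k}\le e^{-k}$. Also $|R|\le C^L\le e^{T^{1-\delta}}$. This proves (4). If the constant $c$ in (5) is small enough, independence and (15) give

$$
\|R\|_{L^2}\le C(C\varepsilon')^{L_2}+C\varepsilon^2\sum_{l\ge2}(C\varepsilon')^{l-2}+(C\varepsilon')^L\le C\varepsilon^2.\qquad∎
$$

## Appendix B. Estimation and Classification

### B.1 The Lower Bound in Theorem 1

We construct submodels of $\mathcal N_n$ with $\theta=\theta_0+t$ and $|t|\le H/\sqrt n$, where $H$ is fixed. In each environment draw $\mu_0\sim\Pi$ independently of the covariates. Reveal $\mu_0$ to the learner, which can only reduce the risk. Let $\Gamma$ be the population coefficient in (2) at $(\theta_0,\mu_0)$.

For $\alpha>1/3$, use the intercept $\mu_0-\Gamma^\top t$. By (2), the Fisher information of the whole sample about $t$ is $n(\mathcal I+o(1))$, uniformly in $t$.

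For $\alpha<1/3$, write $\Gamma=(\Gamma_0,\Gamma_+,\Gamma_-)$ by columns. Apply Theorem 2 to the environment's indices at $\theta_0$. Choosing the valid weights of least Euclidean norm makes them measurable. Put $d_i=-\Gamma_+d_i^+-\Gamma_-d_i^-$, and choose the intercept

$$
\mu_i-\Gamma_0^\top t\quad\text{with probability}\quad\frac1{K+1}+t^\top d_i.
$$

These probabilities sum to one. They are positive because $K+\sum_i|d_i|=n^{o(1)}$. The intercept moves by less than $1/T$, so the model belongs to $\mathcal N_n$.

Let $m_t$ be the resulting law of the labels given the covariates and $\mu_0$. Let $s_\theta$ and $s_\mu$ be the task and intercept scores of $P_{\mu_0}$. Every mixture component equals $P_{\mu_0}(y)(1+O(T^{-2}))$, and its score in $t$ is $s_\theta-\Gamma_0s_\mu+O(T^{-2})$. Its relative change between $0$ and $t$ is $O(T|t|)$. Differentiating the mixture and using Theorem 2 gives

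$$
\nabla_t\log m_t(y)=s_\theta-\Gamma_0s_\mu-\Gamma_+s_+-\Gamma_-s_-+O(T^{-1})+O(n^{-1/2+o(1)}),
$$

uniformly in $y$, $t$ and the design. The leading expression is the sum of the efficient scores (2) for the enlarged nuisance. The total Fisher information is therefore again $n(\mathcal I+o(1))$.

The van Trees inequality [17] states the following. Suppose $t$ has a smooth compactly supported prior with finite information matrix $J_\pi$, and a smooth experiment has Fisher information $\mathcal J(t)$. Then every estimator of $v^\top t$ has Bayes mean squared error at least $v^\top(\mathbb E\mathcal J(t)+J_\pi)^{-1}v$.

Rescale a fixed radial prior to the ball of radius $H/\sqrt n$. For every $v$ and every estimator $\widehat u$,

$$
\liminf_n\ n\,\mathbb E(\widehat u-v^\top t)^2\ge v^\top(\mathcal I+CH^{-2}\mathrm{Id})^{-1}v. \tag{18}
$$

The prior does not depend on $v$. Summing over a spectral decomposition of $W$ and letting $H\to\infty$ proves the lower bound in (b). ∎

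### B.2 The Upper Bound in Theorem 1

All estimates below are uniform over $\mathcal N_n$. The choice of $A$ gives $e^{-T^A}\le n^{-2}$.

**Initialization.** By (A3), the second-moment matrix of $(z,1)$ is nonsingular. Outside an event of probability $e^{-T^c}$, an environment's average log likelihood is therefore uniformly strongly concave on the chosen ball. Outside another such event, its gradient and Hessian at the truth are within $T^{-0.45}$ of their conditional means.

Taylor expansion then writes the estimation error as a conditionally centered linear term plus $O(T^{-0.9})$. The bias is thus $O(T^{-0.9})$. Hoeffding's inequality across the initial environments shows that, with probability $1-O(n^{-2})$,

$$
\theta\in\mathcal B,\qquad\widehat{\mathcal I}=\mathcal I+o(1).
$$

The second statement also uses the uniform law of large numbers within environments and the continuity of (2). Condition on initial data for which both statements hold. The remaining event has a negligible effect on the risk because $\Theta$ is bounded.

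**One environment.** Given the past, $\theta_i'$ is fixed, and $\Delta=\theta-\theta_i'$ satisfies $|\Delta|\le2T^{-3/4}$. The design checks pass with probability $1-o(1)$. When they pass, the empirical projection gives bounded coefficients satisfying the orthogonality conditions of Theorem 3. Case (i) applies for $\alpha<1/3$, and case (ii) applies for $\alpha>1/3$.

Condition also on the covariates, the true intercept $\mu$ and the pilot labels. Put $\varepsilon=C(|\mu_0-\mu|+T^{-0.45})$. Under both $(\theta,\mu)$ and $(\theta_i',\mu)$, Theorem 3 bounds $\|R\|_{L^2}$ by

$$
\varrho=C\varepsilon^2+Ce^{T^{1-\delta}}\mathbf1\{\varepsilon>c\}.
$$

Hoeffding's inequality on the pilot block gives $\Pr(|\mu_0-\mu|>C|\Delta|+u)\le2e^{-cu^2T/\log T}$. Hence $\mathbb E\varrho^2=O(T^{-1.8})$.

The chi-squared divergence between the two label laws is at most $CT|\Delta|^2$. The means of $R$ under these laws therefore differ by at most $C\sqrt T\varrho|\Delta|$. The means of $M$ differ by $\widehat F\Delta+O(\varepsilon|\Delta|)$, where $\widehat F$ is the empirical Schur complement at $(\theta_i',\mu_0)$. Under $(\theta_i',\mu)$, the mean of $M+R$ is $O(n^{-2})$ by (4). Averaging gives

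$$
\mathbb E[\psi_i\mid\text{past}]=\mathcal I\Delta+o(1)|\Delta|+O(n^{-2}). \tag{19}
$$

Let $M_i^\star$ be the environment's average population efficient score at the true parameters. The orthogonality to $\varphi$ makes the conditional mean of $M$ of order $|\Delta|+\varepsilon^2$. Its bounded coefficients converge uniformly in probability to those of $M_i^\star$, and $|\mathcal M|/T\to1$. Together with the bound on $R$, this gives

$$
\mathbb E\big[|\psi_i-M_i^\star|^2\mid\text{past}\big]=o(1/T). \tag{20}
$$

The vectors $\sqrt T M_i^\star$ are i.i.d. and centered, with bounded fourth moments. Their covariance tends to $\mathcal I$. This allows $\mu$ to depend on the covariates because the law of large numbers is uniform in $\mu$.

**Averaging.** Put $\xi_i=\psi_i-\mathbb E[\psi_i\mid\text{past}]$. By (19),

$$
\bar\theta_i-\theta=\frac1i\sum_{l\le i}\Big\{\widehat{\mathcal I}^{-1}\xi_l+o(1)|\theta_l'-\theta|+O(n^{-2})\Big\}. \tag{21}
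$$

Projection onto $\mathcal B$ does not increase the distance to $\theta$. The $\xi_l$ are martingale differences. Thus $u_i=\|\bar\theta_i-\theta\|_{L^2}$ satisfies

$$
u_i\le\frac C{\sqrt{iT}}+\frac{o(1)}i\sum_{l=0}^{i-1}u_l,\qquad u_0\le T^{-3/4}.
$$

Induction gives $u_i\le2C/\sqrt{iT}$. Let $N'=(1-o(1))N$ be the number of updates. Substituting this bound and (20) into (21) yields

$$
\sqrt n(\bar\theta_{N'}-\theta)=\mathcal I^{-1}\sqrt{T/N'}\sum_{i\le N'}M_i^\star+o_{L^2}(1).
$$

Lyapunov's theorem gives the normal limit, and $n|\bar\theta_{N'}-\theta|^2$ is uniformly integrable. The final projection does not increase the error and is inactive with probability tending to one. This proves (a) and the upper bound in (b). ∎

### B.3 Proof of Corollary 1

The excess risk of a classifier is the integral of $|2\Phi(\ell+\theta^\top z)-1|$ over the set where it disagrees with the Bayes rule. We use $|2\Phi(u)-1|\le2\varphi(0)|u|$, which is asymptotically an equality as $u\to0$.

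For the upper bound, take $\widehat g=\mathbf1\{\ell+\widehat\theta^\top z>0\}$ and put $\Delta=\widehat\theta-\theta$. Integrating between the two thresholds bounds the excess risk by $C|\Delta|^2$. By dominated convergence, the excess risk is $\Delta^\top W^\star\Delta+o(|\Delta|^2)$ as $\theta,\widehat\theta\to\theta_0$. Theorem 1(a) gives the claimed limit.

For the lower bound, use the prior of Appendix B.1. Write $u=\ell+\theta_0^\top z$, regard a learned classifier as a function of $(u,z)$, and define

$$
\widehat u(z)=\int_{-1/T}^{1/T}\big(\widehat g(u,z)-\mathbf1\{u>0\}\big)\,du.
$$

The Bayes threshold is $u=-z^\top t$, which lies inside this window for large $n$. On one side of the threshold, $\widehat g$ must disagree with the Bayes rule on a subset of the window of length at least $|\widehat u(z)-z^\top t|$. Among sets of a given length on one side, the interval adjacent to the threshold minimizes $\int|u+z^\top t|\,du$. The conditional excess risk given $z$ is therefore at least

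$$
\big\{\varphi(0)f^\star(-\theta_0^\top z\mid z)-o(1)\big\}\,\big(\widehat u(z)-z^\top t\big)^2.
$$

Apply (18) with $v=z$, integrate over $z$ using Fatou's lemma, and let $H\to\infty$. ∎
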